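# THE EXACT NONCONVEX RATE OF ADAME UNDER A NO-SPIKE BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AdamE is a variant of Adam with prescribed decay rates. With step sizes $\lambda/\sqrt t$, its nonconvex guarantee is $O(\log T/\sqrt T)$ for the squared gradient norm. This guarantee assumes bounded gradients and a no-spike budget: each squared gradient is at most about twice the second-moment estimate. We prove that the guarantee is tight, including the logarithm. The lower bound holds for the best iterate, at infinitely many horizons, on one smooth function of two variables with bounded, additive, i.i.d. noise. The function is a ratchet: noise lifts the loss by order $\log T$, and the iterate then spends this height on a long slope. We also determine what the budget achieves without bounded gradients. For a family of budgets with limits $1+a\in(1,2)$, the worst-case rate in every fixed dimension $d\ge2$ is $\Theta(T^{-(1-a)/2}\log T)$. At AdamE's own budget, $a=1$, convergence fails. Finally, an integral test identifies the rates attainable when the step size is multiplied by a nonincreasing, slowly varying factor. No such factor reduces $\log T$ to $\sqrt{\log T}$.

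## 1 INTRODUCTION

AdamE (Anonymous, 2027) replaces the two constant decay rates of Adam (Kingma & Ba, 2015) by functions of the iteration index. From $\mathbf d_0=s_0=0$, it performs the coordinatewise updates

$$
\begin{gathered}
\alpha_t=\frac{t}{1+t^2},\qquad \beta_t=1-\alpha_t,\qquad \mathbf d_t=\alpha_t\mathbf d_{t-1}+(1-\alpha_t)g_t,\\
s_t=\beta_ts_{t-1}+(1-\beta_t)g_t^2,\qquad \theta_t=\theta_{t-1}-\lambda_t\frac{\mathbf d_t}{\sqrt{s_t}+\varepsilon},
\end{gathered}\tag{1}
$$

where $g_t$ is a stochastic gradient at $\theta_{t-1}$. Theorem 4 of that paper gives the stationarity rate $O(\log T/\sqrt T)$ for $\lambda_t=\lambda/\sqrt t$ under two assumptions:

$$
\text{(A1)}\quad g_{t,i}^2\le\frac{2t^2-t+1}{t(t-1)}\,s_{t-1,i}\quad(t\ge2),\qquad\qquad \text{(A2)}\quad \|g_t\|\le G_2 .
$$

There are two natural ways to try to improve this theorem.

**Removing the logarithm.** The logarithm comes from $\sum_t\lambda_t^2$, which bounds how far noise can raise the loss. Existing stationarity lower bounds that exploit this term allow gradient spikes or use a new coordinate at each step. With (A1), (A2) and a fixed dimension, neither is available.

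**Removing the gradient bound.** Assumption (A1) already bounds the normalized update, so (A2) might be redundant.

We therefore ask: *what exactly does a no-spike budget guarantee?* Our contributions are:

- **A matching lower bound in the plane.** Under (A1) and (A2), one instance with additive i.i.d. noise has, with probability at least $0.99$, $\min_{t\le T}\|\nabla f(\theta_t)\|^2\ge c\log T/\sqrt T$ for infinitely many $T$. On the same event, the loss tends to infinity (Theorem 2).
- **The exact role of the budget.** We place (A1) in a family of budgets with limits $1+a$. Without (A2), the worst-case rate for $0<a<1$, fixed $d\ge2$ and $\lambda_t=\lambda/\sqrt t$ is $\Theta(T^{-(1-a)/2}\log T)$ (Corollary 1). The budget (A1) is the first in the family at which convergence fails (Theorem 3).
- **The limit of step-size tuning.** For $\lambda_t=\ell_t/\sqrt t$ with $\ell_t$ nonincreasing and slowly varying, $\log T$ can be replaced by a nondecreasing, slowly varying $\phi(T)$ exactly when $\sum_t1/(t\phi(t)^2)<\infty$ (Corollary 2).

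## 2 RELATED WORK

**Upper bounds.** Ghadimi & Lan (2013) proved the bound of order $(1+\sum\lambda_t^2)/\sum\lambda_t$ for nonconvex SGD. The second-moment schedule in (1) is close to those of AdaGrad (Duchi et al., 2011) and AdamNC (Reddi et al., 2018). Zou et al. (2019) and Défossez et al. (2022) give $O(\log T/\sqrt T)$ bounds for methods of this kind. Our upper bound is a short adaptation of the usual descent argument; the main work is the lower bound.

**Lower bounds.** The closest construction is that of Drori & Shamir (2020) for SGD. We take from it the idea of letting noise raise the objective to pay for a long linear slope. Their dimension grows with the horizon. Jiang et al. (2024) and Liu (2026) show that logarithmic factors are necessary for AdaGrad. They work under moment conditions, which permit spikes, and choose the instance for a given horizon or accuracy. Ou & Wang (2026) prove a $\log T/\sqrt T$ lower bound for a different quantity, the convex suboptimality of the averaged iterate. Theorem 2 concerns the smallest gradient along the trajectory. It needs only two dimensions and bounded additive noise, and one function serves infinitely many horizons.

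**Ratchets.** Extracting work from two temperatures is the principle of Feynman's ratchet (Feynman et al., 1963). Transport by fluctuating barriers is surveyed by Reimann (2002). We use this mechanism with barriers that shrink as the step size decays.

## 3 THEORETICAL ANALYSIS

### 3.1 PRELIMINARIES

Fix $d$ and $\varepsilon>0$. An *instance* consists of a function $f:\mathbb R^d\to\mathbb R$ with $1$-Lipschitz gradient, a point $\theta_0$ with $f(\theta_0)-\inf f\le1$, and stochastic gradients with $\mathbb E[g_t\mid\text{past}]=\nabla f(\theta_{t-1})$ and $\|g_1\|_\infty\le1$. Stationarity is measured by the full gradient $\nabla f$.

For $0<a\le1$, let $\mathcal P_a$ be the class of instances whose runs almost surely satisfy

$$
g_{t,i}^2\le c_a(t)\,s_{t-1,i}\quad(t\ge2),\qquad c_a(t)=1+a\,\frac{t^2+1}{t(t-1)}.\tag{2}
$$

The case $a=1$ is exactly (A1). We write $\mathcal P_0$ for the class of the original theorem. Its instances satisfy (A1) and $\|g_t\|_\infty\le1$, and the $g_t$ are gradients of i.i.d. $1$-smooth sample functions.

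A schedule is *admissible* if $\lambda_t=\ell_t/\sqrt t$, where $\ell_t>0$ is nonincreasing and $\ell_{2t}/\ell_t\to1$. This implies $\ell_t=t^{-o(1)}$. Define

$$
S_T=1+\sum_{t\le T}\lambda_t^2,\qquad R_T=\frac{S_T}{\ell_T\,T^{(1-a)/2}}.
$$

Constants $c,C>0$, and those implicit in $\asymp$ and $\Theta$, may depend on $a,d,\varepsilon$ and the schedule.

### 3.2 ANALYSIS OF THE NO-SPIKE BUDGET

The budget limits the growth of $s_t$ and makes the preconditioner almost predictable. Let $P_t=\operatorname{diag}(1/(\sqrt{s_{t,i}}+\varepsilon))$.

**Lemma 1** (Linearization). *On $\mathcal P_a$, $0\le a\le1$, we have $s_{t,i}\le Ct^a$, $\|g_t\|\le Ct^{a/2}$ and $\|\theta_t-\theta_{t-1}\|\le C\lambda_t$. For $t\ge2$,*

$$
\theta_t-\theta_{t-1}=-\lambda_tP_{t-1}g_t+e_t,\qquad \|e_t\|\le C\lambda_t/t.\tag{3}
$$

Conversely, noise can grow at the full rate that this lemma allows.

**Lemma 2** (Saturating the budget). *For $0\le a\le1$ there are $b_0>0$ and deterministic $\sigma_t\ge2b_0$ with $\sigma_t\asymp t^{a/2}$ such that every sequence with $\big||g_{t,i}|-\sigma_t\big|\le b_0$ satisfies the size and budget constraints of $\mathcal P_a$. For $a=0$ one can take $\sigma_t=1/2$.*

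Both lemmas are proved in Appendix A.

## 4 CONVERGENCE ANALYSIS FOR SUBCRITICAL CASE

Throughout this section, $0\le a<1$ and the schedule is admissible.

**Theorem 1** (Upper bound). *Every instance in $\mathcal P_a$ satisfies*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta_t)\|^2\le CR_T .
$$

We say that horizons $T_1<T_2<\cdots$ *grow sufficiently fast* if each exceeds a threshold determined by the preceding ones. In particular, $T_1$ can be any large integer. Put $w_j=1$ if $\sum_t\lambda_t^2=\infty$, and $w_j=2^{-j}$ otherwise.

**Theorem 2** (Lower bound). *There are $c_1>0$ and independent, symmetric, individually bounded random variables $\zeta_t$, identically distributed when $a=0$, with the following property. For any horizons that grow sufficiently fast, there is an instance in $\mathcal P_a$ with $d=2$ and*

$$
g_t=\nabla f(\theta_{t-1})+\zeta_t\,(1,1)
$$

*such that, with probability at least $0.99$,*

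$$
\min_{0\le t\le T_j}\|\nabla f(\theta_t)\|^2\ge c_1w_jR_{T_j}\qquad\text{for all }j.\tag{4}
$$

*If $\sum_t\lambda_t^2=\infty$, then $f$ is coercive, so it has a minimizer, and $f(\theta_t)\to\infty$ on the same event.*

The construction uses a noisy direction $x$ and an almost noiseless direction $y$. A gentle slope pushes $y$ forward, and short uphill *teeth* block it. Alternate teeth disappear when $x$ is negative and when $x$ is positive. Each swing of $x$ lets $y$ pass two teeth, after which the slope prevents its return.

The teeth are slightly higher than the drop between them, so the loss increases. The total gain is of order $\sum\lambda_t^2$, as much as the descent inequality allows. A long slope then converts this height into a gradient of size $\sqrt{R_T}$ that persists until time $T$.

**Corollary 1** (Exact rate). *For $d\ge2$, the suprema over $\mathcal P_a$ of both $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2$ and $\mathbb E\min_{t\le T}\|\nabla f(\theta_t)\|^2$ are $\Theta(R_T)$. For $\lambda_t=\lambda/\sqrt t$, this is $\Theta(T^{-(1-a)/2}\log T)$.*

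**Corollary 2** (Attainable rates). *Let $d\ge2$, and let $\phi>0$ be nondecreasing with $\phi(2t)/\phi(t)\to1$. Some admissible schedule achieves*

$$
\mathbb E\min_{t\le T}\|\nabla f(\theta_t)\|^2=O\big(\phi(T)\,T^{-(1-a)/2}\big)
$$

*on every instance in $\mathcal P_a$ if and only if $\sum_t1/(t\phi(t)^2)<\infty$. This holds even if the implied constant may depend on the instance.*

Thus the factor $\sqrt{\log T}\,\log\log T$ is attainable, whereas $\sqrt{\log T\log\log T}$ is not.

For $a=0$, the proof of Theorem 2 also covers plain SGD: take $\eta_t=\lambda_t$, $E_t=0$ and $e_t=0$ in Appendix C. The logarithm therefore arises without any coordinatewise adaptivity. Appendices B–D contain the proofs for this section.

## 5 CONVERGENCE ANALYSIS FOR CRITICAL CASE

The exponent in Corollary 1 vanishes at $a=1$, and convergence does fail there.

**Theorem 3** (Failure under (A1) alone). *Let $\lambda_t=\lambda/\sqrt t$ with any $\lambda>0$. There is a convex instance in $\mathcal P_1$ with $d=1$ such that*

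$$
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E|f'(\theta_t)|^2>0 .
$$

The instance has independent noise of size $\sqrt t$, which (A1) permits. Hence (A2) cannot be dropped from the original theorem, although every smaller budget in (2) gives convergence without it. The proof is in Appendix D.

## 6 CONCLUSION

AdamE's nonconvex rate is exact in every fixed dimension $d\ge2$, and its no-spike budget lies at the threshold where a gradient bound becomes necessary. Admissible changes of step size save less than a factor $\sqrt{\log T}$. We do not settle the rate in dimension one, the dependence of the constants on $d$, or the effect of irregular schedules such as restarts.

## A PROOFS OF THE AUXILIARY LEMMAS

Since $1/(t+1)\le\alpha_t\le1/t$, unrolling (1) gives

$$
s_t=\sum_{k\le t}\pi_{t,k}\,g_k^2,\qquad \frac1{2t}\le\pi_{t,k}\le\frac2t,\tag{5}
$$

with deterministic weights. Note also that $\beta_t+\alpha_tc_a(t)=1+a/(t-1)$.

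**Proof of Lemma 1.** Work in one coordinate and write $p_t=1/(\sqrt{s_t}+\varepsilon)$. For $a>0$, the budget gives $s_t\le(1+\frac a{t-1})s_{t-1}$. Hence $s_t\le Ct^a$ and $|g_t|\le Ct^{a/2}$. For $a=0$ these bounds follow from $|g_t|\le1$.

Every class satisfies (A1). For $t\ge2$ we therefore have $(1-\frac1t)s_{t-1}\le s_t\le\frac t{t-1}s_{t-1}$, and so

$$
|g_t|p_{t-1}\le2,\qquad p_t\le\sqrt2\,p_{t-1},\qquad |p_t/p_{t-1}-1|\le C/t .
$$

It follows that $|\mathbf d_t|p_t\le2^{-1/2}|\mathbf d_{t-1}|p_{t-1}+2\sqrt2$. Since $|\mathbf d_1|p_1\le1$, we get $|\mathbf d_t|p_t\le C$. Finally,

$$
\mathbf d_tp_t-g_tp_{t-1}=\alpha_t(\mathbf d_{t-1}-g_t)p_t+g_t(p_t-p_{t-1})=O(1/t).\qquad\square
$$

**Proof of Lemma 2.** For $a=0$, take $b_0=1/50$. The total weight in $s_{t-1}$ is $1/2$ for $t=2$ and at least $0.7$ afterwards. The right side of (A1) is thus at least $1.4(0.48)^2>(0.52)^2$.

For $a>0$, set $\sigma_1=1/2$, $u_1=(\sigma_1-b_0)^2/2$, and

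$$
\sigma_t=\sqrt{c_a(t)u_{t-1}}-b_0,\qquad u_t=\beta_tu_{t-1}+\alpha_t(\sigma_t-b_0)^2 .
$$

For small $b_0$, as long as $u_{t-1}\ge u_1$, we have $\sigma_t\ge2b_0$ and

$$
0\le1+\frac a{t-1}-\frac{u_t}{u_{t-1}}\le\frac{Cb_0}{t\sqrt{u_{t-1}}}\le\frac a{2(t-1)} .
$$

By induction, $u_t$ increases and $u_t\ge ct^{a/2}$. The errors $Cb_0/(t\sqrt{u_{t-1}})$ are then summable, so $u_t\asymp t^a$. Any sequence as in the lemma has $s_{t,i}\ge u_t$, and hence $g_{t,i}^2\le(\sigma_t+b_0)^2\le c_a(t)s_{t-1,i}$. $\square$

## B PROOF OF THEOREM 1

Lemma 1 and unbiasedness give $\|\nabla f(\theta_{t-1})\|\le Ct^{a/2}$ and $P_{t-1}\succeq ct^{-a/2}I$. By smoothness and (3), for $t\ge2$,

$$
\mathbb Ef(\theta_t)\le\mathbb Ef(\theta_{t-1})-c\lambda_tt^{-a/2}\,\mathbb E\|\nabla f(\theta_{t-1})\|^2+C\lambda_t^2+C\lambda_tt^{a/2-1}.
$$

The last term is summable because $a<1$. Also $\|\nabla f(\theta_0)\|\le C$ and $f(\theta_1)\le f(\theta_0)+C$. Summing gives

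$$
\sum_{t\le T}\lambda_tt^{-a/2}\,\mathbb E\|\nabla f(\theta_{t-1})\|^2\le CS_T .
$$

Each weight is at least $\lambda_TT^{-a/2}$, which proves the theorem. $\square$

## C PROOF OF THEOREM 2

We choose a large integer $m_0$ and then the horizons. Constants do not depend on either choice.

### C.1 NOISE AND TIME SCALES

*Stage* $m$ is the integer interval $I_m=(2^m,2^{m+1}]$. Put

$$
r_m^2=\lambda_{2^m}2^{am/2},\qquad b=r_{m_0}^{3/4},\qquad \zeta_t=\sigma_t\xi_t+b\upsilon_t .
$$

Here $\sigma_t$ comes from Lemma 2, the $\xi_t$ are uniform signs, the $\upsilon_t$ are uniform on $[-1,1]$, and all are independent. Our objective will satisfy $\|\nabla f\|\le2b$ everywhere. Since $3b\le b_0$ for large $m_0$, Lemmas 1 and 2 apply to every realization.

Let $\hat s_t=\sum_k\pi_{t,k}\mathbb E\zeta_k^2\asymp t^a$. For $t\ge2$, define a deterministic step $\eta_t$ and a predictable matrix $E_t$ by

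$$
\eta_t=\frac{\lambda_t}{\sqrt{\hat s_{t-1}}+\varepsilon}\asymp\lambda_tt^{-a/2},\qquad \lambda_tP_{t-1}=\eta_t(I+E_t).
$$

Set $\eta_1=0$, $E_1=0$ and $e_1=\theta_1-\theta_0$. By (5),

$$
\|E_t\|\le Ct^{-a}\max_i|s_{t-1,i}-\hat s_{t-1}|\le Cb.\tag{6}
$$

The *duration* of an interval $J$ is $\eta(J)=\sum_{t\in J}\eta_t$. Fractions of a stage are measured by duration. With $\tau_m=\eta(I_m)$ and $t\in I_m$,

$$
\lambda_t\le r_m^2,\qquad \lambda_t^2\asymp\eta_tr_m^2,\qquad \tau_m\asymp\ell_{2^m}^2r_m^{-2}=r_m^{-2+o(1)},\qquad \frac{r_{m+1}}{r_m}\to2^{-(1-a)/4}\in(0.8,1).\tag{7}
$$

In particular $\sum_{t\le2^m}\eta_t\le C\tau_m$, and there is a constant integer $K$ with $\tau_{m+K}\ge16\sum_{t\le2^m}\eta_t$ for all large $m$.

Use the orthonormal coordinates $x=\langle\theta,(1,1)\rangle/\sqrt2$ and $y=\langle\theta,(1,-1)\rangle/\sqrt2$. Then (3) becomes

$$
x_t=x_{t-1}-\eta_tf_x(\theta_{t-1})-\sqrt2\,\eta_t\zeta_t+q_t^x,\qquad y_t=y_{t-1}-\eta_tf_y(\theta_{t-1})+q_t^y,\tag{8}
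$$

where $q_t=e_t-\eta_tE_tg_t$.

### C.2 TWO LEMMAS

**Lemma C.1** (Drift). *Let $z_t=z_{t-1}+\eta_tv_t+\nu_t$ for $t\in(t_0,t_1]$. Suppose $|z_t-z_{t-1}|\le\omega$, and $|\sum_J\nu_t|\le\omega(1+\eta(J))$ on every subinterval $J$. Suppose also that $v_t\ge v\ge2\omega$ whenever $z_{t-1}\in[A,B]$, and that $\min\{z_{t_0},B\}\ge A+2\omega$, where $A=-\infty$ is allowed. Then*

$$
z_t\ge\min\Big\{B,\ z_{t_0}+\frac v2\,\eta((t_0,t])\Big\}-2\omega\qquad(t_0\le t\le t_1).
$$

*Proof.* By induction we may assume that all values before time $t$ are at least $A$. If none exceeds $B$, summing gives $z_t\ge z_{t_0}+(v-\omega)\eta((t_0,t])-\omega$. Otherwise, let $u<t$ be the last time with $z_u>B$. Then $z_{u+1}\ge B-\omega$, and summing over $(u+1,t]$ gives $z_t\ge B-2\omega$. $\square$

In stage $m$, define the reference process

$$
\tilde x_{2^m}=0,\qquad \tilde x_t=(1-\eta_t/2)\tilde x_{t-1}-\sqrt2\,\eta_t\zeta_t .
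$$

It does not depend on $f$. It is bounded by $C2^{am/2}$, so its steps are $O(\lambda_t)$. Given $\Lambda\ge1$, a *swing* is an interval $J^-$ followed by a later interval $J^+$, each of duration at least $\Lambda$, with $\pm\tilde x_{t-1}\ge3r_m$ for $t\in J^\pm$.

**Lemma C.2** (Swings). *For each $\Lambda\ge1$ there is $c_*>0$ such that, for large $m$, the middle half of stage $m$ contains at least $c_*\tau_m$ successive swings with probability $1-O(1/\tau_m)$.*

*Proof.* Place $N\asymp\tau_m$ consecutive blocks, each of duration between $6\Lambda$ and $6\Lambda+1$, in the middle half. Let $X_i$ be the value of $|\tilde x|/r_m$ at the start of block $i$. By (7), $\mathbb EX_1^2\le C$ and $X_{i+1}\le X_i/2+|Z_i|$, where the $Z_i$ are independent and $\mathbb EZ_i^2\le C$. Hence $\sum X_i\le2X_1+2\sum|Z_i|$. By Chebyshev's inequality there is a constant $K_0$ such that, with probability $1-O(1/N)$, at least half the blocks have $X_i\le K_0$.

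We claim that, given the past, such a block contains a swing with probability at least some constant $p>0$. If not, take a sequence of blocks and starting values, with $m\to\infty$, along which this probability tends to zero.

The increments $-\sqrt2\eta_t\zeta_t/r_m$ are independent, centered and uniformly $O(r_m)$, with variances between $c\eta_t$ and $C\eta_t$. Pass to a subsequence on which the rescaled starting values converge to some $z$, and the cumulative variances converge to an increasing bi-Lipschitz function $V$ of elapsed duration. By the invariance principle, $\tilde x/r_m$ converges in law, uniformly on $[0,6\Lambda]$, to the solution of

$$
X(u)=z-\tfrac12\int_0^uX(v)\,dv+W(V(u)),
$$

where $W$ is a Brownian motion. This process has full support among continuous paths starting at $z$. The open event

$$
\{X<-3\text{ on }[\Lambda,3\Lambda]\ \text{ and }\ X>3\text{ on }[4\Lambda,6\Lambda]\}
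$$

therefore has positive probability, a contradiction.

Finally, the number of blocks containing a swing differs from the sum of their conditional probabilities by a martingale of variance at most $N$. That number is thus at least $pN/4$ with probability $1-O(1/N)$. $\square$

### C.3 THE OBJECTIVE

Let $h(0)=0$ and $h'(x)=\operatorname{sign}(x)\min\{|x|/2,b\}$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

A *cell* of scale $r$ is an interval $[\Gamma,\Gamma+6r]$ of the $y$-axis, together with the function

$$
U_{\Gamma,r}(x,y)=7\delta r^2\Big[\psi\big(\tfrac xr+\tfrac12\big)\,\psi\big(\tfrac{y-\Gamma}r-1\big)+\Big(1-\psi\big(\tfrac xr+\tfrac12\big)\Big)\psi\big(\tfrac{y-\Gamma}r-4\big)\Big].
$$

This function equals $0$ for $y\le\Gamma+r$ and $7\delta r^2$ for $y\ge\Gamma+5r$. Its $y$-derivative is supported on two teeth:

- the tooth $[\Gamma+r,\Gamma+2r]$, which vanishes when $x\le-r/2$;
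- the tooth $[\Gamma+4r,\Gamma+5r]$, which vanishes when $x\ge r/2$.

Fix an absolute constant $\delta\in(0,1/8]$ so small that $\|\nabla U_{\Gamma,r}\|\le r/4$ and $\|\nabla^2U_{\Gamma,r}\|\le1/4$. Take $c_*$ from Lemma C.2 with $\Lambda=8/\delta$.

**Slopes.** Put $\kappa=(1-a)/10$, $n_0=m_0$, and

$$
k_j=\lfloor\kappa\log_2T_j\rfloor,\qquad n_j=\lceil\log_2T_j\rceil+K,\qquad \mu_j^2=c_1w_jR_{T_j}.
$$

By (7), $R_{T_j}\asymp S_{T_j}/\tau_{n_j}\asymp r_{n_j}^2S_{T_j}/\ell_{T_j}^2$. The ratio $S_T/\ell_T^2$ is $T^{o(1)}$. It tends to infinity, since either $S_T\to\infty$ or $\ell_T\to0$. For sufficiently fast horizons we thus have

$$
k_j>n_{j-1}+1,\qquad r_{n_j}\le\mu_j\le\min\{r_{n_j}^{9/10},\ \delta r_{k_j}\}.\tag{9}
$$

Set $\rho_{m_0}=\delta r_{m_0}$, and $\rho_m=\max\{\delta r_m,\mu_j\}$ for $n_{j-1}<m\le n_j$. This sequence is nonincreasing and satisfies $\delta r_m\le\rho_m\le r_m^{9/10}$.

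**Sections.** Starting from $Y_{m_0}=0$, lay out consecutive sections $[Y_m,Y_{m+1}]$. Each consists of a *body* followed by a *ramp* of length $8\rho_m$. There are three kinds of body.

- If $n_{j-1}<m<k_j$, the body consists of $\lfloor c_*\tau_m\rfloor$ adjacent cells of scale $r_m$. Here $\rho_m=\delta r_m$.
- If $m=n_j$, the body is a *slide* of length $\mu_j\tau_m/8$, without cells. Here $\rho_m=\mu_j$.
- Otherwise the body is empty.

The slide lengths tend to infinity, so the sections cover $[0,\infty)$. Let $\rho(y)$ equal $\rho_m$ on body $m$ and decrease linearly to $\rho_{m+1}$ on its ramp. Put $\rho(y)=\rho_{m_0}$ for $y\le0$. Define

$$
f(x,y)=h(x)-\int_0^y\rho(u)\,du+\sum_{\text{cells}}U_{\Gamma,r}(x,y),\qquad (x_0,y_0)=(r_{m_0}^{-1/2},0).
$$

At most one cell has nonzero gradient at any point. Since $0\le h''\le1/2$ and $|\rho'|\le1/8$, the function $f$ is $1$-smooth. Also $\|\nabla f\|\le2b$, as required.

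**Heights.** Crossing a cell raises $f$ by $7\delta r_m^2-6\delta r_m^2=\delta r_m^2$. By (7), the cells between slides $j-1$ and $j$ give a total gain

$$
H_j\ge c\sum_{n_{j-1}<m<k_j}\ell_{2^m}^2 .
$$

Slide $j$ loses $\mu_j^2\tau_{n_j}/8\le Cc_1w_jS_{T_j}$.

Suppose $\sum\lambda_t^2=\infty$. Because $\ell$ is nonincreasing and $k_j\asymp\log T_j$, we have $\sum_{0\le m<k_j}\ell_{2^m}^2\ge cS_{T_j}$. For sufficiently fast horizons, the terms with $m\le n_{j-1}$ form at most half of this sum, so $H_j\ge cS_{T_j}$. Choose $c_1$ so that slide $j$ loses at most $H_j/2$. If instead $\sum\lambda_t^2<\infty$, choose $c_1$ so that all slides together lose at most $1/2$.

The ramps together lose at most $8\sum\rho_m^2$, a partly crossed cell loses at most $6\delta r_{m_0}^2$, and $f(\theta_0)\le r_{m_0}^{1/4}$. All three quantities tend to zero as $m_0\to\infty$. Hence $f(\theta_0)-\inf f\le1$, and $f$ is coercive in the first case.

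The instance therefore belongs to $\mathcal P_a$. For $a=0$, its i.i.d. sample functions are $f(\theta)+\zeta_t\langle(1,1),\theta\rangle$.

### C.4 CONTROL OF THE ERRORS

Write $\bar r_t=r_{m_0}$ for $t\le2^{m_0}$, and $\bar r_t=r_m$ for $t\in I_m$ with $m\ge m_0$. Consider the condition

$$
(*)_t:\qquad \|\nabla f(\theta_{k-1})\|\le2\bar r_k^{3/4}\quad\text{for all }k\le t.
$$

It holds automatically for $t\le2^{m_0+1}$. We use four events.

**(E1)** For all $t$, $\big|\sum_k\pi_{t,k}(\zeta_k^2-\mathbb E\zeta_k^2)\big|\le Ct^{a/2}\bar r_t^{3/4}$.

For $t\le2^{m_0}$ this is deterministic. For each later $t$, Hoeffding's inequality bounds the failure probability by $2\exp(-ct\bar r_t^{3/2})$.

By (7), $t^{-1}\sum_{k\le t}\bar r_k^{3/4}\le C\bar r_t^{3/4}$. Moreover $|g_{k,i}^2-\zeta_k^2|\le Ck^{a/2}\|\nabla f(\theta_{k-1})\|$. So (E1), $(*)_t$, (5) and (6) imply $\|E_t\|\le C_1\bar r_t^{3/4}$ for a constant $C_1$. Let $\tilde E_t$ equal $E_t$ when this last inequality holds and $0$ otherwise. It is predictable.

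**(E2)** For all $m\ge m_0$ and all intervals $J\subset I_m$,

$$
\Big|\sum_J\eta_t\zeta_t\Big|\le r_m^{9/10}(1+\eta(J)),\qquad \Big\|\sum_J\eta_t\zeta_t\tilde E_t\Big\|\le r_m^{3/2}(1+\eta(J)).
$$

The squared increment bounds sum to at most $Cr_m^2\eta(J)$ and $Cr_m^{7/2}\eta(J)$, respectively. Azuma's inequality bounds the failure probability in stage $m$ by $C4^m\exp(-cr_m^{-1/5})$.

**(E3)** Both sums in (E2) have norm at most $r_{m_0}^{-1/2}$ on every interval $J\subset[1,2^{m_0}]$.

Their total variances are $O(m_0)$, so Doob's inequality bounds the failure probability by $Cm_0r_{m_0}$.

**(E4)** Every stage $m>m_0$ has the swings of Lemma C.2.

For large $m_0$, all four events hold together with probability at least $0.995$. We work on this event until the last step of the proof.

In stage $m$, we have $\|e_t\|/\eta_t\le Ct^{a/2-1}\le Cr_m^{3/2}$. Under $(*)_t$, we also have $\|E_t\nabla f(\theta_{t-1})\|\le Cr_m^{3/2}$. Thus, for $J\subset I_m$ with $(*)$ valid at its right end,

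$$
\Big\|\sum_Jq_t\Big\|\le\omega_m(1+\eta(J)),\qquad \omega_m=Cr_m^{3/2}.\tag{10}
$$

By (7), the steps of $x$, $y$ and $x-\tilde x$ in stage $m$ are at most $\omega_m$. For $J\subset[1,2^{m_0}]$, (6) and (E3) give

$$
\Big\|\sum_Jq_t\Big\|\le C+Cb^2\tau_{m_0}+Cr_{m_0}^{-1/2}\le Cr_{m_0}^{-1/2}.\tag{11}
$$

### C.5 THE ITERATE PASSES SECTION $m$ BY THE END OF STAGE $m$

We prove by induction that, for every $m>m_0$,

$$
(*)_{2^m+1}\text{ holds},\qquad |x_{2^m}|\le3r_m^{4/5},\qquad y_{2^m}\ge Y_m-\delta r_m/2.\tag{12}
$$

Write $r=r_m$ and $\omega=\omega_m$. The construction gives

$$
y\ge Y_m-\delta r\quad\Longrightarrow\quad |f_x-h'(x)|\le r/4\ \text{ and }\ |f_y|\le3r^{9/10}.\tag{13}
$$

For $m=m_0$ these two bounds hold everywhere.

While (10) and the bounds in (13) hold, we can apply Lemma C.1 to $\pm x$ with $A=-\infty$, $B=-r^{4/5}$, $v=r^{4/5}/4$ and error level $2r^{9/10}$. This yields

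$$
|x_t|\le\max\Big\{r^{4/5},\ |x_{2^m}|-\tfrac18r^{4/5}\,\eta((2^m,t])\Big\}+4r^{9/10}.\tag{14}
$$

**The first stage.** Let $m=m_0$. The drift of $y$ is positive for $y\le0$, and the drift of $x$ points toward $0$ for $|x|\ge2b$. Sum (8) from the last time at which $y\ge0$, and from the last time at which $\pm x\le x_0$. With (E3) and (11), this gives $y_{2^m}\ge-Cr^{-1/2}$ and $|x_{2^m}|\le Cr^{-1/2}$.

Now use (14), and apply Lemma C.1 to $y$ on $(-\infty,Y_{m+1}]$ with $v=\delta r/2$. Since $r\tau_m\gg r^{-1/2}$, we obtain both position bounds in (12) for $m_0+1$. The gradient condition follows from (13).

**The gradient stays small.** Assume (12) for some $m>m_0$. Call $Y_m$, and every endpoint or midpoint of a cell in section $m$, a *gate*. For a gate $\Gamma$, the interval $[\Gamma-\delta r,\Gamma]$ contains no tooth, so $-f_y\ge\delta r$ there.

Say that $\Gamma$ is *reached* when $y\ge\Gamma-\delta r/2$. By Lemma C.1, from that time on,

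$$
y\ge\Gamma-\delta r/2-2\omega\tag{15}
$$

for the rest of the stage, as long as $(*)$ holds.

The gate $Y_m$ is reached at the start of the stage. If $(*)_t$ holds with $t\in I_m$, then (15), (13) and (14) give $|x_t|\le4r^{4/5}$ and $\|\nabla f(\theta_t)\|\le Cr^{4/5}$. This implies $(*)_{t+1}$. Hence $(*)_{2^{m+1}+1}$ holds, and (14) gives $|x_{2^{m+1}}|\le3r_{m+1}^{4/5}$.

**Crossing cells.** Throughout the stage $|x_t|\le2b$, so $|f_x-x/2|\le r/4$ along the trajectory. The noise cancels in $x-\tilde x$. Apply Lemma C.1 to $\pm(x-\tilde x)$ with $A=-\infty$, $B=-r$ and $v=r/4$. After duration $O(r^{-1/5})$, and hence throughout the middle half,

$$
|x_t-\tilde x_t|\le2r .
$$

Suppose the left end $\Gamma$ of a cell has been reached before a swing. During $J^-$ we have $x\le-r$, so the first tooth vanishes and $-f_y\ge\delta r$ on $[\Gamma-\delta r,\Gamma+3r]$. Since $\delta r\Lambda/2=4r$, (15) and Lemma C.1 show that the gate $\Gamma+3r$ is reached.

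During $J^+$ the second tooth vanishes, and the same argument shows that $\Gamma+6r$ is reached. By (E4), the end of the body is reached within three quarters of the stage.

**Crossing slides and ramps.** On a slide, Lemma C.1 with $v=\rho_m$ shows that $y$ is at least the right endpoint of the body minus $2\omega$ from the middle of the stage onward.

Thus, for each kind of body, (15) holds at the start of the last quarter with $\Gamma$ equal to the end of the body. On $[\Gamma-\delta r,Y_{m+1}]$ we have $-f_y\ge\rho_{m+1}\ge\delta r/2$, and this interval has length at most $9r^{9/10}\ll r\tau_m$. Lemma C.1 gives $y_{2^{m+1}}\ge Y_{m+1}-2\omega$, which completes the induction.

In particular, $y_t\to\infty$. When $f$ is coercive, it follows that $f(\theta_t)\to\infty$.

### C.6 EVERY GRADIENT UP TO TIME $T_j$ IS LARGE

**Late iterates.** Let $n=n_j$. We first show that $y$ does not pass the end of slide $j$ by time $T_j$. Otherwise, sum (8) from the last visit to $\{y\le Y_n\}$ before the first such passage. The drift on the slide is exactly $\mu_j$. By (10) and (11),

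$$
\frac{\mu_j\tau_n}8\le\mu_j\sum_{t\le T_j}\eta_t+Cr_{m_0}^{-1/2}+\sum_{m=m_0}^n\omega_m(1+\tau_m)\le\frac{\mu_j\tau_n}{16}+Cr_n^{-1/2}.
$$

This contradicts $\mu_j\tau_n\ge r_n\tau_n=r_n^{-1+o(1)}$.

Together with Section C.5, this places $y_t$ between $Y_{k_j}-\delta r_{k_j}$ and the end of slide $j$ for all $2^{k_j}\le t\le T_j$. That region has no cells, so $|f_y(\theta_t)|=\rho(y_t)\ge\mu_j$.

**Early iterates.** This step does not condition on (E1)–(E4). Fix the past and $\xi_t$, and vary $\upsilon_t$. Differentiating (1), and using $|\mathbf d_{t,i}|p_{t,i}\le C$, $|g_{t,i}|\le C\sqrt{s_{t,i}}$ and (6), gives

$$
\frac{\partial\theta_{t,i}}{\partial\upsilon_t}=-b\lambda_tp_{t,i}\Big(1-\alpha_t-\frac{\alpha_t\,\mathbf d_{t,i}\,p_{t,i}\,g_{t,i}}{\sqrt{s_{t,i}}}\Big)=-b\eta_t\big(1+O(b+1/t)\big)\qquad(t\ge2).
$$

For $t$ above a constant $t_*$, the coordinate $x_t$ is therefore monotone in $\upsilon_t$, and $|\partial y_t/\partial\upsilon_t|\le Cb\eta_t(b+1/t)$. On the strip $|x|<2b$ we have $f_{xx}\ge1/4$ and $|f_{xy}|\le1/4$. So, on the interval of $\upsilon_t$ for which $\theta_t$ lies in the strip,

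$$
\frac{\partial f_x(\theta_t)}{\partial\upsilon_t}\le-\frac{b\eta_t}4 .
$$

Outside the strip, $|f_x|\ge b/2>\mu_j$. Consequently,

$$
\Pr\big(\|\nabla f(\theta_t)\|<\mu_j\big)\le\frac{4\mu_j}{b\eta_t}\le\frac{Ct\mu_j}b\qquad(t>t_*).
$$

For $t\le t_*$ the iterate lies outside the strip, since $x_t\ge r_{m_0}^{-1/2}-Ct_*$. A union bound over $t\le2^{k_j}\le T_j^\kappa$ gives a failure probability of at most

$$
Cb^{-1}T_j^{2\kappa}\mu_j\le Cb^{-1}T_j^{-(1-a)/20+o(1)}.
$$

For sufficiently fast horizons, these probabilities sum to at most $0.005$. With the bound on late iterates, this proves (4). $\square$

## D PROOFS OF THE COROLLARIES AND THEOREM 3

**Proof of Corollary 1.** The minimum is at most the average. Apply Theorem 1, and Theorem 2 with $T_1=T$. For $d>2$, add coordinates whose gradients are identically zero. $\square$

**Proof of Corollary 2.** If the series converges, take $\ell_t=1/\phi(t)$. Then $S_T$ is bounded and Theorem 1 gives the rate.

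Conversely, suppose an admissible schedule achieves the rate on every instance. If $S_T/(\ell_T\phi(T))$ were unbounded, we could choose sufficiently fast horizons at which it exceeds $4^j$. Since $w_j\ge2^{-j}$, Theorem 2 would then give an instance violating the rate. Hence $S_t\le C\ell_t\phi(t)$ for all $t$, and

$$
\sum_t\frac1{t\phi(t)^2}\le C^2\sum_t\frac{\lambda_t^2}{S_t^2}\le C^2\sum_t\Big(\frac1{S_{t-1}}-\frac1{S_t}\Big)\le C^2.\qquad\square
$$

**Proof of Theorem 3.** Take $\sigma_t\asymp\sqrt t$ from Lemma 2. Let $f=h$ be the convex function of Section C.3, with a constant $b\le b_0$ to be chosen. Put $\theta_0=0$ and $g_t=h'(\theta_{t-1})+\sigma_t\xi_t$, with independent uniform signs $\xi_t$. This instance lies in $\mathcal P_1$. By (5), $\lambda_tP_{t-1}\asymp1/t$, with constants independent of $b$.

By (3), $\theta_{2t}-\theta_t=M_t+Q_t$, where

$$
M_t=-\sum_{k=t+1}^{2t}\lambda_kP_{k-1}\sigma_k\xi_k,\qquad |Q_t|\le Cb+Ct^{-1/2}.
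$$

The martingale increments have size $\asymp t^{-1/2}$, so $\mathbb EM_t^2\asymp1$ and $\mathbb EM_t^4\le C$. The Paley–Zygmund inequality gives $\Pr(|M_t|\ge c_2)\ge c_2$ for some $c_2>0$ independent of $b$.

Choose $b$ so that $(C+4)b\le c_2/2$. For large $t$, with probability at least $c_2$ we then have $|\theta_{2t}-\theta_t|\ge4b$. In that case one of the two iterates satisfies $|h'|=b$. Therefore

$$
\mathbb E|f'(\theta_t)|^2+\mathbb E|f'(\theta_{2t})|^2\ge c_2b^2 .
$$

Summing over large $t<T/2$ counts each iterate at most twice, so the lower limit in the theorem is at least $c_2b^2/4$. $\square$
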